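# Length and volume of Pareto sets and the order of the middle point step in randomly perturbed nonconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple way of filling a gap in an approximation to a Pareto front is to average, in the variable space, the two points that delimit it. This presumes that neighbors on the front are also neighbors as decision vectors, which can fail badly without convexity. In this work, the presumption is quantified for unconstrained problems with $q$ objectives and $n\ge 2q-3$ variables. Gradients are assumed to be Lipschitz continuous and to point outward outside a ball, and each objective receives an independent Gaussian linear perturbation. The upper bounds hold in expectation over an event of high probability, with the Lipschitz constant, the radius of the ball, and the size of the perturbation kept fixed. The global Pareto set is shown to have $(q-1)$-dimensional volume $O(n^{(q-1)/2})$. When the reference vector of a max-type scalarization moves along a fixed line segment, the solutions trace a path of length $O(\sqrt n)$, jumps included. Consequently, if the scalarization problems are solved globally on a grid of size $h$, repeated middle points leave a hypervolume error $O(\sqrt n\,h^{3/2})$, with no further optimization. The order of the volume bound is attained for every $q$, and the orders of the other two bounds are attained for $q=2$.

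**Keywords** Multiobjective optimization · Pareto set · Middle point step · Smoothed analysis · Scalarization techniques · Hypervolume

## 1 Introduction

A multiobjective optimization problem has two solution objects: the Pareto front, where trade-offs are compared, and the Pareto set, where decisions are made. An algorithm is judged by how well it covers the first, but it can only move in the space of the second. Its efficiency therefore depends on how far one must travel in the variable space to advance along the front.

For strongly convex problems this relation is well understood. Under a rank condition, the Pareto set and the front are both curved simplices [11], which can be traced by path following [4]. For nonconvex problems, the geometric theory that starts with Smale [18] is qualitative. Recent list-based methods have convergence and complexity guarantees [8, 12], but these concern the criticality of the points computed and do not say how the points are placed relative to each other.

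The question is raised very directly by the trust-region algorithm MOTR of Mohammadi and Custódio [15]. To reduce a gap in the objective space, MOTR evaluates the middle point, in the variable space, of the two points that define it. Their experiments identify this step as essential, but their convergence analysis makes no use of it. There is a real obstacle. In a nonconvex problem, the Pareto set can jump between distant basins arbitrarily often while the front stays connected, and a middle point taken across a jump may be useless.

In the present work, we determine how much jumping survives a small random linear perturbation of the objectives, in the spirit of smoothed analysis [19]. For binary problems with one arbitrary and $q-1$ perturbed linear objectives, the expected number of Pareto points is polynomial in $n$ for fixed $q$ [3, 5, 16]. These counting results do not extend to a continuum of solutions by discretization, since the bounds for integer variables grow with the number of admissible values [5]. In continuous optimization, Cortild and Cartis [7] study smoothed iteration complexity for a single objective, and Hamada and Ichiki [11] use generic linear perturbations to obtain their rank condition. The closest quantitative result that we know is the stability estimate of Suggala and Netrapalli [20] for global minimizers of linearly perturbed nonconvex functions. It controls the motion of minimizers of weighted sums, which miss the nonconvex parts of the front.

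We treat the whole Pareto set of an unconstrained problem with $n\ge 2q-3$, whose gradients are 1-Lipschitz and point outward outside the unit ball. Each perturbation has norm about $\sigma$. In expectation over an event of high probability, and with constants independent of $n$, we prove the following.

- The Pareto set has volume $O(n^{(q-1)/2})$. Its length along a fixed segment of reference vectors, jumps included, is $O(\sqrt n)$.
- Starting from global solutions on a grid of size $h$, middle points alone give a hypervolume error $O(\sqrt n\,h^{3/2})$. Thus a list of $N$ points, of which only $O(N^{2/3})$ were optimized, has error $O(\sqrt n\,N^{-1/(q-1)})$.

The order of the volume bound is optimal for all $q$. For $q=2$, so are the order of the length bound and both exponents in the error of this grid scheme.

Section 2 describes the problem and the algorithm. The upper bounds are proved in Sect. 3 and the matching examples are given in Sect. 4. Section 5 contains conclusions and limitations.

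## 2 Algorithm description

Let $F=(f_1,\dots,f_q):\mathbb R^n\to\mathbb R^q$, with $q\ge2$, and set $d=q-1$. We consider

$$\min_{x\in\mathbb R^n}\ F_C(x)=F(x)+Cx, \tag{1}$$

where the rows $c_1,\dots,c_q$ of $C$ are independent $\mathcal N(0,\frac{\sigma^2}{n}I)$ vectors, so that $\mathbb E\|c_i\|^2=\sigma^2$. The components of $F_C$ are denoted by $f_i^C$ and its Jacobian by $J_C$.

Let $P$ be the set of points $x$ for which no $y$ satisfies $F_C(y)<F_C(x)$ in every component. This is the weak Pareto set, and it contains all Pareto optimal points. Norms are Euclidean and $B$ is the closed unit ball of $\mathbb R^n$. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^q$, and $\Pi$ for the orthogonal projection onto $H=\mathbf 1^\perp$, which is identified isometrically with $\mathbb R^d$.

To isolate the contribution of middle points, Algorithm 1 performs all optimization at the start. The two steps and their notation are detailed below.

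**Algorithm 1.** Scalarizations and middle points

```
Input
    Grid size h in (0,1]. Let p be the least integer with 2^(-p) <= sqrt(h).

1. Scalarization step
    For each r in G_0, choose any x(r) in X(r).

2. Middle point step
    For k = 1, ..., p
        For each r in G_k \ G_(k-1), set x(r) = (x(r-) + x(r+))/2.
    End For

Return the list L = {x(r) : r in G_p}.
```

### 2.1 Scalarization step

For a reference vector $r\in H$, we use the scalarization of Pascoletti and Serafini [17] in the direction $\mathbf 1$, which MOTR applies to its models:

$$S(x,r)=\max_i\big(f_i^C(x)-r_i\big),\qquad \psi(r)=\min_x S(x,r),\qquad X(r)=\arg\min_x S(x,r).$$

The minima are global. Every $X(r)$ is contained in $P$, and every $x\in P$ belongs to $X(\Pi F_C(x))$. Hence no part of the front is missed.

A *cell* is a closed cube of the grid $h\mathbb Z^d\subset H$ that meets the ball $\{\|r\|\le3\sqrt q\}$. All cells lie in $\{\|r\|\le4\sqrt q\}$. The set $G_k$ consists of the points of $2^{-k}h\mathbb Z^d$ that belong to some cell.

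### 2.2 Middle point step

For $r\in G_k\setminus G_{k-1}$, the nodes $r^-$ and $r^+$ are obtained by rounding all coordinates of $r$ down and up, respectively, to multiples of $2^{1-k}h$. They lie in every cell containing $r$, and $r=(r^-+r^+)/2$. For $q=2$, the step averages consecutive points, as in [15].

The quality of a compact set $L$ is measured by its hypervolume [22],

$$HV(L)=\operatorname{Vol}\{y\le U:\ y\ge F_C(x)\text{ for some }x\in L\},\qquad U=3\cdot\mathbf 1 .$$

Define $\psi_L(r)=\min_{x\in L}S(x,r)$. A vector $r+t\mathbf 1$ belongs to $F_C(L)+\mathbb R^q_+$ exactly when $t\ge\psi_L(r)$. Both $\psi$ and $\psi_L$ are 1-Lipschitz. Deleting dominated points from a finite list changes neither $\psi_L$ nor $HV(L)$.

## 3 Convergence analysis

The following assumptions hold throughout this section.

**Assumption 3.1** Each $f_i$ is differentiable, $\nabla f_i$ is 1-Lipschitz on $\mathbb R^n$, and $F(0)=0$.

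**Assumption 3.2** There is $\gamma\in(0,1]$ such that $\nabla f_i(x)^\top x\ge\gamma\|x\|$ for all $i$ and all $\|x\|\ge1$. Moreover, $0<\sigma\le\gamma/2$ and $n\ge2q-3$.

The unit Lipschitz constant and the unit radius are normalizations, obtained by rescaling $F$ and $x$. Up to normalization, Assumption 3.1 follows from the bounded Hessians assumed in [15].

Suppose that $\|c_i\|<\gamma$ for all $i$. Then every $f_i^C$ increases strictly along rays outside $B$, so each $X(r)$ is nonempty and $P$ is a compact subset of $B$. Each $f_i$ has a minimizer in $B$, which gives $\|\nabla f_i\|\le2$ there. Therefore

$$\|\nabla f_i^C(x)\|\le3,\qquad |f_i^C(x)|\le3\qquad\text{for all }x\in B. \tag{2}$$

Fix $\alpha\in(0,\frac12]$ and set

$$\nu=n-2q+4,\qquad s=\alpha^{1/\nu}\Big(\frac{\sigma}{41q}\Big)^{2n/\nu},\qquad K=\frac{2q}{s^2},\qquad M=\frac{24\,q^{5/4}}{s\sqrt\sigma}.$$

Since $\nu\ge1$ and $n/\nu\le2q-3$, the numbers $K$ and $M$ are bounded in terms of $q$, $\sigma$, and $\alpha$ only. If $n\ge4q$ and $\alpha\ge2^{-n}$, they are bounded by fixed polynomials in $q/\sigma$.

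Let $\mathcal E$ be the set of matrices $C$ such that $\|c_i\|<\gamma$ for all $i$ and the $d$-th largest singular value of $J_C(x)$ is at least $s$ for all $x\in B$. We write $\mathbb E[Z;\mathcal E]$ for the integral of $Z$ over this event, and $\mathcal H^d$ for $d$-dimensional Hausdorff measure.

**Definition 3.1** The *length of the Pareto set along a line* $\ell\subset H$ is

$$V(\ell)=\sup\sum_{j=1}^N\|x^j-x^{j-1}\|,$$

where the supremum is over all $N$, all distinct $r^0,\dots,r^N$ ordered along $\ell$ with $\|r^j\|\le4\sqrt q$, and all $x^j\in X(r^j)$.

For $q=2$ the only line is $H$, and $V=V(H)$ is the length of the entire Pareto set, traversed in the order of the front. The measurability of $V(\ell)$ and $\mathcal H^d(P)$ on $\mathcal E$ follows in the usual way from the closedness of the graph of $(C,r)\mapsto X(r)$. The choices in Algorithm 1 are taken to be measurable.

The first lemma is a quantitative form of the generic rank condition in [11], where the same restriction $\nu>0$ appears.

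**Lemma 3.2** *The event $\mathcal E$ has probability at least $1-\alpha-q\exp(-n\gamma^2/(8\sigma^2))$.*

*Proof* By Gaussian concentration and $\sigma\le\gamma/2$, the probability that $\|c_i\|\ge\gamma$ is at most $\exp(-n\gamma^2/(8\sigma^2))$.

Suppose that all $\|c_i\|<\gamma$ and that the singular value condition fails at $x\in B$. Then $\|J_C(x)^\top u\|\le s\|u\|$ on a two-dimensional subspace of $\mathbb R^q$. Multiply a basis matrix of this subspace by the inverse of its $2\times2$ submatrix of largest absolute determinant. This gives a basis $u,v$ that forms the identity matrix in two coordinates and, by Cramer's rule, has its other $2q-4$ entries in $[-1,1]$.

Round these entries to an $s$-net of $[-1,1]$, and round $x$ to an $s$-net of $B$. The resulting triple $(\hat x,\hat u,\hat v)$ belongs to a fixed set with at most $q^2(2/s)^{2q-4}(3/s)^n$ elements. By Assumption 3.1 and (2),

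$$\|J_C(\hat x)^\top\hat u\|\le\sqrt q\,s+qs+3qs\le5qs,$$

and the same holds for $\hat v$.

For a fixed triple, the Gram matrix of $\hat u,\hat v$ dominates the identity. The density of $(C^\top\hat u,C^\top\hat v)$ is therefore at most $(n/(2\pi\sigma^2))^n$. Since $\operatorname{Vol}(B)\le(2\pi e/n)^{n/2}$, both inequalities hold with probability at most $(25eq^2s^2/\sigma^2)^n$. Using $q^22^{2q-4}\le8^n$, the sum over all triples is at most

$$(600eq^2/\sigma^2)^ns^\nu\le(41q/\sigma)^{2n}s^\nu=\alpha.\qquad\square$$

We now split the perturbation as

$$C=A+\mathbf 1c^\top,\qquad A=\Pi C,\qquad c=\frac1q\sum_i c_i .$$

The parts $A$ and $c$ are independent, and $c\sim\mathcal N(0,\beta^2I)$ with $\beta=\sigma/\sqrt{qn}$. In the next two lemmas $A$ is fixed. We call $c$ *admissible* if $A+\mathbf 1c^\top\in\mathcal E$, and we write $\psi(r,c)$ and $X(r,c)$.

By Gordan's theorem, each $x\in P$ has a *multiplier*, that is, a vector $\lambda\ge0$ with $\lambda^\top\mathbf 1=1$ and $J_C(x)^\top\lambda=0$. Semiconcavity of value functions is a classical phenomenon [6]. Here it is needed jointly in the reference vector and the perturbation.

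**Lemma 3.3** *Let $c,c'$ be admissible, let $r,r'\in H$, and let $x'\in X(r',c')$ have multiplier $\lambda'$. Then*

$$\psi(r,c)\le\psi(r',c')-\lambda'^\top(r-r')+x'^\top(c-c')+\frac K2\|r-r'\|^2+\frac12\|c-c'\|^2 .$$

*Proof* Let $C,C'$ be the corresponding matrices and put $u=r-r'$. The matrix $J_{C'}(x')$ has rank $d$, so its range is $\lambda'^\perp$. This range contains $w=u-(\lambda'^\top u)\mathbf 1$. Since $\|\Pi\lambda'\|^2\le1-1/q$,

$$\|w\|^2=\|u\|^2+q(\lambda'^\top u)^2\le q\|u\|^2 .$$

Hence there is $v$ with $J_{C'}(x')v=w$ and $\|v\|^2\le\frac K2\|u\|^2$. From $F_{C'}(x')\le r'+\psi(r',c')\mathbf 1$ and Assumption 3.1,

$$F_C(x'+v)\le r+\Big(\psi(r',c')-\lambda'^\top u+\tfrac12\|v\|^2+(c-c')^\top(x'+v)\Big)\mathbf 1 .$$

The result follows from $(c-c')^\top v\le\frac12\|c-c'\|^2+\frac12\|v\|^2$. $\square$

This inequality encodes the Pareto sets for all admissible $c$, including their nonconvex parts, in a single convex function.

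**Lemma 3.4** *Let $R=12q/s$. There is a convex function $\Phi:H\times\mathbb R^n\to\mathbb R$, depending on $A$ and 2-Lipschitz in its second argument, with the following property. If $c$ is admissible, $\|r\|\le4\sqrt q$, $x\in X(r,c)$, and $\theta=\sqrt K\,r$, then some $\rho\in H$ satisfies*

$$(\rho,\,c-x)\in\partial\Phi(\theta,c),\qquad\|\theta+\rho\|\le R .$$

*Proof* If no $c$ is admissible, take $\Phi=0$. Otherwise, for each $(r,c,x)$ as in the statement and each multiplier $\lambda$ of $x$, set

$$\rho=\theta+\frac{\Pi\lambda}{\sqrt K},\qquad y=c-x,\qquad b=-\psi(r,c)+\tfrac12\|\theta\|^2+\tfrac12\|c\|^2 .$$

These quantities are bounded, with $\|y\|\le2$ and $\|\theta+\rho\|\le8\sqrt{qK}+1\le R$. For any two such tuples, Lemma 3.3 reads

$$b\ge b'+\rho'^\top(\theta-\theta')+y'^\top(c-c').$$

Let $\Phi(\theta,c)$ be the supremum of the right-hand side over all primed tuples. It is finite, convex, and 2-Lipschitz in $c$. The inequality shows that the affine function of each tuple touches $\Phi$ at that tuple's own point $(\theta,c)$. $\square$

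For a convex function $\varphi$ and $\eta\ge0$, recall the $\eta$-subdifferential

$$\partial_\eta\varphi(c)=\{y:\ \varphi(c')\ge\varphi(c)+y^\top(c'-c)-\eta\ \text{ for all }c'\}.$$

We next label subgradients by $\theta+\rho$. This is Minty's parametrization [14], applied to the first variable only. Its use for estimating the variation of monotone maps goes back at least to [1].

**Lemma 3.5** *Let $\Phi:\mathbb R^k\times\mathbb R^n\to\mathbb R$ be convex and 2-Lipschitz in its second argument. For $m\in\mathbb R^k$, the function*

$$\varphi_m(c)=\min_\theta\big\{\Phi(\theta,c)+\tfrac12\|\theta-m\|^2\big\}$$

*is convex and 2-Lipschitz, and the following statements hold:*

1. *If $(\rho,y)\in\partial\Phi(\theta,c)$ and $\|\theta+\rho-m\|\le\zeta$, then $y\in\partial_{\zeta^2/2}\varphi_m(c)$.*
2. *For all $m$ and $c$, there are $\theta$ and $(\rho,y)\in\partial\Phi(\theta,c)$ with $\theta+\rho=m$.*

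*Proof* Partial minimization preserves convexity and the Lipschitz constant. For the first statement, bound $\Phi$ below by its supporting affine function and minimize, obtaining

$$\varphi_m(c')\ge\Phi(\theta,c)+y^\top(c'-c)+\rho^\top(m-\theta)-\tfrac12\|\rho\|^2 .$$

Subtracting $\varphi_m(c)\le\Phi(\theta,c)+\frac12\|\theta-m\|^2$ gives

$$\varphi_m(c')-\varphi_m(c)\ge y^\top(c'-c)-\tfrac12\|\theta+\rho-m\|^2 .$$

For the second statement, let $\theta$ attain the minimum. Then $m-\theta$ is a subgradient of $\Phi(\cdot,c)$ at $\theta$. By the chain rule for finite convex functions, it is the first block of an element of $\partial\Phi(\theta,c)$. $\square$

It remains to show that $\eta$-subdifferentials at a Gaussian point are small. Let $g_\tau$ be the density of $\mathcal N(0,\tau^2I)$ on $\mathbb R^n$. For a nonempty compact set $Y$, define

$$W_\tau(Y)=\int_{\mathbb R^n}\max_{y\in Y}g_\tau(\xi-y)\,d\xi .$$

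Up to scaling, this is the Wills functional in Hadwiger's form [10]. It is monotone, subadditive under unions, and invariant under isometries. Direct integration shows that its value on a segment of length $D$ is $1+D/(\sqrt{2\pi}\,\tau)$.

We also need a special case of an inequality of McMullen [13] (see also [21]):

$$W_\tau(tB)\le\exp(t\sqrt n/\tau). \tag{3}$$

To verify it, take $\tau=1$ by scaling. Put $\delta(\xi)=\max\{\|\xi\|-t,0\}$ and $d\mu=(2\pi)^{-n/2}e^{-\delta^2/2}d\xi$. Then $I(t)=W_1(tB)$ satisfies $I=\int d\mu$ and $I'=\int\delta\,d\mu$. The divergence theorem gives $nI=\int\|\xi\|\delta\,d\mu\ge\int\delta^2d\mu$. By the Cauchy–Schwarz inequality, $I'\le\sqrt n\,I$, and $I(0)=1$.

**Lemma 3.6** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and 2-Lipschitz, let $c\sim\mathcal N(0,\beta^2I)$, and put $\Lambda=2\sqrt n/\beta$. For all $\eta,\tau>0$,*

$$\mathbb E\,W_\tau(\partial_\eta\varphi(c))\le\exp\big(2\sqrt{\eta\Lambda}/\tau\big),\qquad \mathbb E\operatorname{diam}\partial_\eta\varphi(c)\le2\sqrt{2\pi\eta\Lambda}.$$

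*Proof* Fix $\kappa>0$. For $z\in\mathbb R^n$, let $u(z)$ minimize $\kappa\varphi(u)+\frac12\|u-z\|^2$, and put $w(z)=(z-u(z))/\kappa$. The map $w$ is continuous, $w(z)\in\partial\varphi(u(z))$, and $\|w(z)\|\le2$.

Let $y\in\partial_\eta\varphi(c)$ and $\xi\in\mathbb R^n$, and set $z=c+\kappa\xi$. Adding the subgradient inequalities for $y$ and $w=w(z)$ gives $(y-w)^\top(c-u(z))\ge-\eta$. Since $c-u(z)=\kappa(w-\xi)$, this means $(y-w)^\top(\xi-w)\le\eta/\kappa$. Hence

$$\|\xi-y\|^2\ge\|\xi-w(c+\kappa\xi)\|^2-2\eta/\kappa .$$

The right-hand side does not depend on $y$. Substitute $z$ for $c$ and integrate first in $\xi$. With $\beta'=(\beta^2+\kappa^2\tau^2)^{1/2}$, we obtain

$$\begin{aligned}
\mathbb E\,W_\tau(\partial_\eta\varphi(c))
&\le e^{\eta/(\kappa\tau^2)}\iint g_\beta(z-\kappa\xi)\,g_\tau(\xi-w(z))\,d\xi\,dz\\
&=e^{\eta/(\kappa\tau^2)}\int g_{\beta'}(z-\kappa w(z))\,dz\\
&\le e^{\eta/(\kappa\tau^2)}\,W_{\beta'}(2\kappa B)\ \le\ \exp\Big(\frac{\eta}{\kappa\tau^2}+\kappa\Lambda\Big),
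\end{aligned}$$

where the last step uses (3). The choice $\kappa=\sqrt{\eta/\Lambda}/\tau$ proves the first inequality.

The set $\partial_\eta\varphi(c)$ is compact and convex, so it contains a segment whose length is its diameter. Its expected diameter is thus at most $\sqrt{2\pi}\,\tau\,(e^{2\sqrt{\eta\Lambda}/\tau}-1)$. Letting $\tau\to\infty$ proves the second inequality. $\square$

These lemmas combine into the main structural result.

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold. For every fixed line $\ell\subset H$,*

$$\mathbb E[V(\ell);\mathcal E]\le11\,M\sqrt n . \tag{4}$$

*Moreover,*

$$\mathbb E[\mathcal H^{q-1}(P);\mathcal E]\le e^2\big(M\sqrt{2\pi n}\big)^{q-1}. \tag{5}$$

*Proof* We condition on $A$ and take $\Phi$ from Lemma 3.4. Here $\Lambda=2\sqrt q\,n/\sigma$, so $R\sqrt{2\Lambda}=M\sqrt n$.

*Length.* Restrict the first argument of $\Phi$ to the line $\sqrt K\ell$, parametrized by arc length from its point closest to the origin. Apply Lemma 3.5, with $k=1$, to this restriction. For $\zeta>0$ and integers $|i|\le R/\zeta+1$, put

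$$Y_i=\partial_{\zeta^2/2}\varphi_{i\zeta}(c).$$

The two statements of Lemma 3.5, used with the label $i\zeta$, show that $Y_i\cap Y_{i+1}\ne\emptyset$.

Let $c$ be admissible and take $r^j,x^j$ as in Definition 3.1. Projecting the vectors of Lemma 3.4 onto the direction of $\ell$ gives scalars $\theta_j,\rho_j$ with $|\theta_j+\rho_j|\le R$, such that $(\rho_j,c-x^j)$ is a subgradient of the restriction at $(\theta_j,c)$. We may assume that $\theta_j$ is strictly increasing. By convexity, $\rho_j$ is nondecreasing.

For small $\zeta$, the integers $i_j=\lfloor(\theta_j+\rho_j)/\zeta\rfloor$ are therefore strictly increasing, and $c-x^j\in Y_{i_j}$. Since consecutive sets intersect,

$$\|x^j-x^{j-1}\|\le\sum_{i=i_{j-1}}^{i_j}\operatorname{diam}Y_i .$$

Each index occurs in at most two of these sums. Hence $V(\ell)\le\liminf 2\sum_i\operatorname{diam}Y_i$ along any fixed sequence $\zeta\to0$. Fatou's lemma and Lemma 3.6 give

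$$\mathbb E[V(\ell);\mathcal E\mid A]\le\lim_{\zeta\to0}2\Big(\frac{2R}\zeta+3\Big)\,2\zeta\sqrt{\pi\Lambda}=8R\sqrt{\pi\Lambda}\le11M\sqrt n .$$

*Volume.* Let $\tau>0$ and $\zeta=\tau\sqrt{2/\Lambda}$. The ball of radius $R$ in $H$ has a $\zeta$-net with at most $(1+2R/\zeta)^d=(1+M\sqrt n/\tau)^d$ points.

For admissible $c$, each $x\in P$ solves the scalarization problem with $r=\Pi F_C(x)$, and $\|r\|\le3\sqrt q$ by (2). By Lemmas 3.4 and 3.5, now with $k=d$, the set $c-P$ is covered by the sets $\partial_{\zeta^2/2}\varphi_m(c)$ with $m$ in the net. Lemma 3.6 yields

$$\mathbb E[W_\tau(P);\mathcal E\mid A]\le e^2\big(1+M\sqrt n/\tau\big)^d . \tag{6}$$

To pass to the limit, we use two results of geometric measure theory:

- Almost every fiber of a Lipschitz map from a compact subset of $\mathbb R^{n+d}$ to $\mathbb R^n$ is countably $\mathcal H^d$-rectifiable [9, Theorem 3.2.22].
- A compact, countably $\mathcal H^d$-rectifiable set $Y\subset\mathbb R^n$ satisfies $\liminf_{t\downarrow0}\operatorname{Vol}(Y+tB)/(\omega_{n-d}t^{n-d})\ge\mathcal H^d(Y)$, where $\omega_k$ is the volume of the unit ball of $\mathbb R^k$ [2, Proposition 2.101].

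The map $(x,\lambda)\mapsto-J_A(x)^\top\lambda$ is Lipschitz on the product of $B$ and the unit simplex. For admissible $c$, the projection of its fiber over $c$ contains $P$. So $P$ is countably $\mathcal H^d$-rectifiable for almost every admissible $c$. Furthermore,

$$W_\tau(P)=(2\pi\tau^2)^{-n/2}\int_0^\infty\operatorname{Vol}(P+\tau tB)\,te^{-t^2/2}\,dt,$$

and $\int_0^\infty\omega_kt^{k+1}e^{-t^2/2}dt=(2\pi)^{k/2}$. Fatou's lemma gives

$$\liminf_{\tau\downarrow0}\,(2\pi\tau^2)^{d/2}W_\tau(P)\ge\mathcal H^d(P).$$

A second application of Fatou's lemma, to (6), proves (5) conditionally on $A$. Neither bound depends on $A$, so averaging over $A$ completes the proof. $\square$

We return to Algorithm 1. The next lemma converts distances in the variable space into errors on the front.

**Lemma 3.7** *Let $C\in\mathcal E$. Consider a cell of side $h$, and let $D$ be the diameter of the set of solutions chosen at its vertices. After any number $p$ of rounds of middle points, every $r$ in the cell satisfies*

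$$\psi_L(r)-\psi(r)\le\min\Big\{\sqrt d\,h,\ \ \tfrac12D^2+\tfrac12Kdh^2+\sqrt d\,2^{-p}h\Big\}.$$

*Proof* The function $\psi_L-\psi$ is 2-Lipschitz and vanishes at the vertices $r^k$ of the cell. This gives the first bound.

Let $r\in G_p$ lie in the cell. By induction on the rounds, there are convex weights $w_k$ with $r=\sum_kw_kr^k$ and $x(r)=\sum_kw_kx(r^k)$. Expanding $f_i^C$ around $x(r)$ and averaging,

$$f_i^C(x(r))\le\sum_kw_kf_i^C(x(r^k))+\tfrac12D^2\le r_i+\sum_kw_k\psi(r^k)+\tfrac12D^2 .$$

Now apply Lemma 3.3 with base point $r$ and $c=c'$, and average over the vertices. The linear terms cancel, leaving $\sum_kw_k\psi(r^k)\le\psi(r)+\frac12Kdh^2$. Finally, every point of the cell is within $\sqrt d\,2^{-p}h/2$ of such a node. $\square$

**Theorem 3.2** *Let Assumptions 3.1 and 3.2 hold. There is a constant $\kappa_{hv}$, depending only on $q$, $\sigma$, and $\alpha$, such that for every $h\in(0,1]$ the list generated by Algorithm 1 satisfies*

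$$\mathbb E[HV(P)-HV(L);\mathcal E]\le\kappa_{hv}\sqrt n\,h^{3/2}.$$

*Proof* Let $C\in\mathcal E$. By (2), the region measured by $HV(P)$ lies in $[-3,3]^q$, so its projection onto $H$ is covered by the cells. In the coordinates $y=r+t\mathbf 1$, the volume element is $\sqrt q\,dr\,dt$. Since $\psi_P=\psi$, Lemma 3.7 and the inequality $\min\{a,b\}\le\sqrt{ab}$ give

$$\begin{aligned}
HV(P)-HV(L)&\le\sqrt q\sum_{\text{cells }Q}\int_Q(\psi_L-\psi)\,dr\\
&\le\sqrt q\sum_{\text{cells }Q}h^d\Big(d^{1/4}\sqrt h\,D_Q+\big(\tfrac12Kd+\sqrt d\big)h^{3/2}\Big).
\end{aligned}$$

The total volume of the cells is at most $(8\sqrt q)^d$, so the second term has the required form.

For the first term, $D_Q$ is at most the sum of $\|x(r)-x(r')\|$ over the edges $[r,r']$ of $Q$, and each edge belongs to at most $2^{d-1}$ cells. The edges lie on at most $d(9\sqrt q/h)^{d-1}$ fixed lines, and those on a line $\ell$ contribute at most $V(\ell)$. By (4),

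$$\mathbb E\Big[\sum_Qh^dD_Q;\mathcal E\Big]\le11\,d\,(18\sqrt q)^{d-1}M\sqrt n\,h .\qquad\square$$

**Remark 3.1** The list has $N=\Theta(h^{-3d/2})$ entries, of which $\Theta(N^{2/3})$ come from scalarization problems. The error is $O(\sqrt n\,N^{-1/d})$. This is the order in $N$ that the first bound of Lemma 3.7 guarantees when all $N$ points are optimized. For convex objectives, the term $\frac12D^2$ can be dropped, so further rounds of middle points reach order $h^2$.

For two objectives, $V$ controls all lists of Pareto points at once, however they were selected. This gives a statement about the gaps as they are defined in [15].

**Corollary 3.1** *Let $q=2$ and $C\in\mathcal E$, and let $x^0,\dots,x^N\in P$ have strictly increasing values of $f_1^C-f_2^C$. Consider the consecutive pairs whose gaps in both objectives are at least $\delta>0$. For all but at most $V/\sqrt{2\delta}$ of them, the middle point falls in the central half of both gaps and is not dominated by any point of the list.*

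*Proof* By Assumption 3.1, the value of $f_i^C$ at the middle point of $x^{j-1}$ and $x^j$ differs from the average of its two values by at most $\|x^j-x^{j-1}\|^2/8$. This exceeds $\delta/4$ only if $\|x^j-x^{j-1}\|>\sqrt{2\delta}$, which holds for at most $V/\sqrt{2\delta}$ indices.

Along the list, $f_1^C$ is nondecreasing and $f_2^C$ is nonincreasing. A point lying strictly inside both gaps is therefore not dominated by the list. $\square$

Thus, out of up to order $1/\delta$ gaps, the step fails on $O(\sqrt{n/\delta})$ in expectation over $\mathcal E$. Order two can be recovered, up to a logarithm and uniformly over the front, by also measuring gaps in the variable space.

**Corollary 3.2** *Let $q=2$, $C\in\mathcal E$, and $\varepsilon\in(0,\frac12]$. Perform the scalarization step with $h=\sqrt\varepsilon$. While some cell is longer than $\varepsilon$ and its two solutions are more than $\sqrt\varepsilon$ apart, bisect it and solve the scalarization problem at its center. Then insert middle points until all node spacings are at most $\varepsilon$.*

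*For every $x\in P$, the resulting list contains a point $y$ with*

$$F_C(y)\le F_C(x)+\tfrac12(K+3)\,\varepsilon\,\mathbf 1 .$$

*The number of scalarization problems is $O(\sqrt{n/\varepsilon}\,\log(1/\varepsilon))$ in expectation over $\mathcal E$, with a constant depending only on $\sigma$ and $\alpha$.*

*Proof* There are $O(\varepsilon^{-1/2})$ initial cells and at most $\lceil\frac12\log_2(1/\varepsilon)\rceil$ levels of bisection. At each level, at most $V/\sqrt\varepsilon$ cells are bisected, so (4) gives the count.

The proof of Lemma 3.7 applies to each final cell and gives $\psi_L-\psi\le\frac12(K+3)\varepsilon$. Evaluate this inequality at $r=\Pi F_C(x)$, where $F_C(x)=r+\psi(r)\mathbf 1$. $\square$

## 4 Sharpness results

This section has two goals. The first is to show that the power of $n$ in (5) is exact. The second is to show, for $q=2$, that (4), Theorem 3.2, and Corollary 3.1 cannot be improved in order.

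### 4.1 Volume of the Pareto set

**Theorem 4.1** *Let $n\ge2q-3$ and $0<\sigma\le1/4$. Let $T$ be the cube $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$ and put $f_i(x)=\frac12\operatorname{dist}(x,T)^2$ for all $i$. Then Assumptions 3.1 and 3.2 hold with $\gamma=1/2$, and*

$$\mathbb E[\mathcal H^d(P);\mathcal E]\ge\big(2^{-d}-\mathbb P(\mathcal E^c)\big)\big(\sqrt n/d\big)^d .$$

*Proof* The gradient of $f_i$ is $x$ minus its projection onto $T\subset\frac12B$, which gives both assumptions.

Fix a set $J$ of $d$ coordinates. Almost surely, the vectors $\lambda$ with $(C^\top\lambda)_j=0$ for all $j\in J$ form a line, spanned by a vector without zero entries. Changing the sign of a row of $C$ preserves the distribution of $C$ and changes the sign of the corresponding entry. So the line contains a positive vector with probability $2^{-d}$.

In that case, normalize it by $\lambda^\top\mathbf 1=1$. The function $\lambda^\top F_C$ is separable. Its minimizers are Pareto optimal and include a $d$-dimensional cube of side $n^{-1/2}$, parallel to the coordinates in $J$. Cubes for different sets $J$ intersect in $\mathcal H^d$-null sets. Summing over the $\binom nd\ge(n/d)^d$ choices of $J$ proves the claim. $\square$

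By Lemma 3.2, the first factor is at least $2^{-q}$ when $\alpha\le2^{-q-1}$ and $n$ is large. The example also shows that a perturbation is necessary. For $C=0$, we have $X(r)=T$ for every $r$, so the length is infinite, and so is the $d$-dimensional volume when $n>d$.

### 4.2 Length and order of the middle point step

**Theorem 4.2** *There is an absolute constant $n_0$ with the following property. Let $q=2$, $n\ge n_0$, $0<\sigma\le1/400$, and $0<h\le\sigma^2/(100n)$. There is a $C^\infty$ problem, satisfying Assumptions 3.1 and 3.2 with $\gamma=1/200$, for which the following statements hold with probability at least $0.9$, whatever the choices made in Algorithm 1:*

1. *In at least $\frac\sigma6\sqrt{n/h}$ cells, both objective gaps are at least $h/3$ and the middle point is dominated.*
2. *$V\ge8\sigma\sqrt n$.*
3. *$HV(P)-HV(L)\ge\sigma\sqrt n\,h^{3/2}/1200$.*

*Proof* Put $b=10\sqrt h$ and

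$$f_1(x)=f_2(x)=\sum_{j=1}^n\Big(\frac{x_j^2}{200}+\frac{b^2}2\Big(1-\cos\frac{x_j}b\Big)\Big).$$

The Hessian has norm at most $0.51$. Also, $\nabla f_i(x)^\top x\ge\|x\|^2/100-b\sqrt n\,\|x\|/2$ and $b\sqrt n\le\sigma$. So the assumptions hold.

Identify $r\in\mathbb R$ with $r(1,-1)/\sqrt2\in H$. With $a=(c_1-c_2)/\sqrt2$ and $\bar f(x)=f_1(x)+c^\top x$,

$$S(x,r)=\bar f(x)+|a^\top x-r|/\sqrt2 .$$

Call $j$ *typical* if $\frac12\le\sqrt n\,|a_j|/\sigma\le2$. The indices are typical independently, each with probability greater than $0.57$. For large $n_0$, with probability at least $0.9$, at least $n/2$ indices are typical and $\|c_1\|,\|c_2\|<\gamma$. We work on this event, where $a_j^2/\|a\|^2\le32/n$ for typical $j$.

*Step 1: near-minimizers of weighted sums.* For $|\vartheta|\le1/3$, the function $G=\bar f+\vartheta a^\top x$ is a convex combination of $f_1^C$ and $f_2^C$ with positive weights. Put $\chi=G-\min G$ and $l(r)=\min G-\vartheta r$. Since $1/\sqrt2-1/3>1/3$,

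$$S(x,r)\ge l(r)+\chi(x)+\tfrac13|a^\top x-r| . \tag{7}$$

The function $G$ is separable. In the variable $z=x_j/b$, its $j$-th term is a constant plus

$$h\Big[\tfrac12(z-z_j)^2+50(1-\cos z)\Big],\qquad z_j=-\frac{10\,(c+\vartheta a)_j}{\sqrt h}. \tag{8}$$

The minimum of the bracket is at most $\pi^2/2<5$. If $\chi(x)\le h$, every bracket is at most $6$, and hence

$$|x_j/b-z_j|<3.5,\qquad\operatorname{dist}(x_j/b,\,2\pi\mathbb Z)<\tfrac12\qquad\text{for all }j. \tag{9}$$

The *pattern* of such a point is the vector of multiples of $2\pi$ nearest to the numbers $x_j/b$. For two points with $\chi(x),\chi(x')\le h$, there are two cases.

- If the patterns agree, then $G$ is $\frac25$-strongly convex on the segment $[x,x']$. Since $\chi\ge0$ at its middle point, $\|x-x'\|^2\le10(\chi(x)+\chi(x'))$.
- If the patterns differ in a coordinate, then by (9) they differ there by exactly $2\pi$. For $t\in[\frac14,\frac34]$, the point $(1-t)x+tx'$ violates (9), so $\chi>h$ at that point.

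*Step 2: switching intervals.* A *switch* is a pair $(j,\vartheta)$, with $j$ typical and $|\vartheta|\le1/3$, for which $z_j$ is an odd multiple of $\pi$. For typical $j$, the number $z_j$ sweeps an interval of length at least $\frac{10}3\sigma/\sqrt{nh}$ as $\vartheta$ varies. Since $\sigma/\sqrt{nh}\ge10$, each typical $j$ has at least $\sigma/(3\sqrt{nh})$ switches. In total there are at least $\frac\sigma6\sqrt{n/h}$ switches, and almost surely their values of $\vartheta$ are distinct.

At a switch, (8) is symmetric about $z_j$. By (9), $G$ has two minimizers $u,u'$ that differ only in coordinate $j$, by an amount between $5b$ and $7b$. Let $I$ be the interval with endpoints $a^\top u$ and $a^\top u'$. Its length is at least $5b|a_j|\ge250h$, and it is covered by the cells because $u,u'\in P\subset B$.

The value of $a^\top x$ at minimizers of $G$ is nonincreasing in $\vartheta$. The intervals of different switches therefore have disjoint interiors.

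*Step 3: each interval contains a jump.* Fix a switch and let $r\in I$. Start from the minimizer, say $u$, that corresponds to the nearer endpoint of $I$, and move to $u+(r-a^\top u)a/\|a\|^2$. Since $\nabla G(u)=0$, for large $n_0$ this point gives

$$\psi(r)-l(r)\le\frac{\operatorname{dist}(r,\partial I)^2}{2\|a\|^2}\le\frac{19600\,h}n\le\frac h{100}. \tag{10}$$

By (7), every $x\in X(r)$ then satisfies

$$\chi(x)\le\frac{\operatorname{dist}(r,\partial I)^2}{2\|a\|^2}\le\frac h{100},\qquad|a^\top x-r|\le0.03h . \tag{11}$$

Consider the solutions chosen at the first and last nodes of $G_0$ in $I$. Both have $\chi\le h^2/(2\|a\|^2)$. If their patterns agreed, Step 1 would show that their values of $a^\top x$ differ by at most $\sqrt{10}\,h$. By (11), these values differ by more than $247h$. So $I$ contains a cell $[r_0,r_0+h]$ whose two solutions $x,x'$ have different patterns.

We have $\|x-x'\|\ge5b=50\sqrt h$, and summing over the switches proves the second statement.

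For the first statement, write the two objectives at a point $y$ as

$$\chi(y)+l(a^\top y)\pm a^\top y/\sqrt2 .$$

The coefficients of $a^\top y$ have opposite signs and absolute values in $[0.37,1.05]$. By (11), $a^\top(x'-x)\in[0.94h,1.06h]$, so both gaps are at least $(0.37\cdot0.94-0.01)h>h/3$. At the middle point $\chi>h$, so each objective exceeds its value at $x$ by at least $(0.99-1.05\cdot0.53)h>0$.

*Step 4: the missing area.* Let $r\ge r_0+h$ and $y\in X(r)$. If $a^\top y<r_0+h$, then

$$S(y,r_0+h)=\psi(r)-(r-r_0-h)/\sqrt2\le\psi(r_0+h),$$

because $\psi$ is $1/\sqrt2$-Lipschitz in this example. Then $y\in X(r_0+h)$, and (11) applies. In all cases, $a^\top y\ge r_0+0.97h$. Symmetrically, solutions for $r\le r_0$ satisfy $a^\top y\le r_0+0.03h$.

Put $\bar r=r_0+h/2$. Each point of $L$ lies on a segment joining the solutions at two consecutive nodes of $G_0$. Hence any $y\in L$ with $|a^\top y-\bar r|\le h/5$ lies in the central half of $[x,x']$, and so has $\chi(y)>h$. By (7) and (10),

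$$\psi_L(r)\ge l(r)+\frac h{20},\qquad\psi(r)\le l(r)+\frac h{100}\qquad\text{for }|r-\bar r|\le\frac h{20}.$$

The region between these two bounds has area $\sqrt2\cdot\frac h{10}\cdot\frac h{25}\ge h^2/200$. It lies below $U$, since $l(r)\le\psi(r)\le S(0,r)=|r|/\sqrt2$ and $|r|\le\|a\|<1$. It is counted in $HV(P)$ but not in $HV(L)$. Summing over the switches proves the third statement. $\square$

For large $n$, the event in Theorem 4.2 and the event $\mathcal E$ hold together with probability at least $1/3$. The lower bounds therefore also apply to the restricted expectations of Sect. 3.

## 5 Conclusions

In this work, we measured the global Pareto set of a smooth nonconvex problem after a Gaussian linear perturbation. Under Assumptions 3.1 and 3.2, and on an event of high probability, its expected volume has exact worst-case order $n^{(q-1)/2}$. For two objectives, its expected length, jumps included, has exact worst-case order $\sqrt n$.

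The length bound justifies averaging neighboring Pareto points without any convexity. Starting from a grid of size $h$, middle points leave a hypervolume error $O(\sqrt n\,h^{3/2})$. For two objectives this order is attained, and it can be raised to two, up to a logarithm, by also monitoring gaps in the variable space.

The results concern middle points of globally optimal solutions, which are in general hard to compute. They do not cover lists of merely critical points, such as those that MOTR may generate, or constrained problems. We have not determined the best dependence on $\sigma$, and the lower bound on the order of the middle point step is proved only for $q=2$.
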